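# Convergence and False Convergence of Generalized Quadratic Augmented Lagrangian Methods on Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized quadratic augmented Lagrangian of Zhu, Zhou, Pan, and Zhao depends on a kernel $\phi$ that may be nonconvex. We ask which kernels make the multiplier algorithm solve every feasible convex program, without constraint qualifications or safeguards. Solving means that the constraint violation vanishes and that the dual values, and a subsequence of the objective values, tend to the asymptotic optimal value. We treat kernels whose derivative has power-type behavior on the two sides of the origin, with orders $p_+$ and $p_-$ capped at $2$. For penalty parameters bounded away from zero and infinity, it is necessary and sufficient that $\alpha(\phi'(\alpha)-1)\ge0$ for all $\alpha$ and that $p_+\ge p_-$. For convex kernels of this type, we give a second necessary and sufficient condition for penalty parameters that are only bounded away from zero. For the convex kernel $\alpha+\max^2\{0,\alpha\}$, the exact subproblem minimizers can converge to the worst feasible point of a compact convex program that has a Lagrange multiplier, even under the usual rule of increasing the penalty by a fixed factor.

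## 1. Introduction

We study the program

$$\begin{aligned}\min\quad&f(x)\\ \text{s.t.}\quad&g_i(x)\le0,\quad i=1,\dots,m,\\ &h_j(x)=0,\quad j=1,\dots,l,\\ &x\in\Omega.\end{aligned}\tag{P}$$

We call it a *convex program* if $f$ and the $g_i$ are convex and continuously differentiable on $\mathbb R^n$, the $h_j$ are affine, $\Omega$ is closed and convex, and a feasible point exists. Write $u(x)=(g(x),h(x))$ and $Y=\mathbb R^m_+\times\mathbb R^l$. The classical Lagrangian gives the dual function

$$d(y)=\inf_{x\in\Omega}\{f(x)+\langle y,u(x)\rangle\},\qquad y=(\lambda,\mu)\in Y.\tag{1.1}$$

The quadratic multiplier method [2, 3] is the proximal point method applied to $d$ [4]. It therefore drives $d$ to its supremum with a fixed penalty parameter, even when the multipliers are unbounded [5]. Recent studies of this situation include [6, 7].

Less is known for nonquadratic penalties. The general theory of Kort and Bertsekas [8], [9, Chapter 5] uses convex penalties and a nonempty compact multiplier set. Bregman and entropic methods [10–12] avoid compactness by means of a distance-like function tied to the update. Without such a function, the results in [13, 14] concern accumulation points of the proximal iterates, which here are the multipliers. The relation between bounded multipliers and dual solvability is studied in [15].

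Zhu, Zhou, Pan, and Zhao [1] placed a possibly nonconvex kernel $\phi$ inside the quadratic augmented Lagrangian. For nonconvex problems, they proved optimality of accumulation points when the penalty parameter is unbounded and dominates the squared multipliers. For bounded parameters they obtained stationarity without complementarity. Their experiments suggested that nonlinear kernels are faster. This leaves open which kernels retain the main advantage of the quadratic method, namely that it finds the optimal value without very large penalties.

We answer this question for convex programs and kernels of power type, a class that includes all semialgebraic kernels and all kernels that are $C^3$ on each side of the origin. Only stationary points of the subproblems are required.

- Theorem 2.9 gives a necessary and sufficient condition for penalty parameters bounded away from zero and infinity. Convexity of $\phi$ is neither necessary nor sufficient. For example, the convex kernel $\alpha+\max^\eta\{0,\alpha\}$, $\eta>1$, works exactly when $\eta\ge3$.
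- Theorem 2.10 gives a necessary and sufficient condition, for convex kernels of power type, when the parameters are only bounded away from zero. Nonmonotone parameters can defeat even an analytic convex kernel.
- Theorem 2.7 shows that a convex kernel tested in [1] can converge to a nonoptimal point of a program with six inequality constraints and a Lagrange multiplier. Thus existence of a multiplier cannot replace compactness of the multiplier set in a general theory of convex penalties.

The known example of Kanzow and Steck [16] against unsafeguarded multipliers uses a nonconvex problem. Our programs are convex, and for convex kernels their subproblems have unique solutions. The examples do not contradict [1], whose penalty rule makes the parameter much larger.

Several tools are borrowed. The dual ascent inequality is classical [8, 9], and products of multipliers and constraint values serve as an optimality certificate in [17]. We recover a convex function from prescribed subgradients as in [18], and we fit a problem to a prescribed trajectory in the spirit of [19]. Theorem 2.5 adapts the Bregman estimate of [11].

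Section 2 contains the algorithm and all theorems. Section 3 applies them to particular kernels, and Section 4 concludes.

## 2. Multiplier Algorithms

For $c>0$, the augmented Lagrangian of [1] is

$$L(x,\lambda,\mu,c)=f(x)+\sum_{j=1}^l\Big(\mu_jh_j(x)+\frac c2h_j^2(x)\Big)+\frac1{2c}\sum_{i=1}^m\Big(\max{}^2\{0,\phi(cg_i(x))+\lambda_i\}-\lambda_i^2\Big).\tag{2.1}$$

A *kernel* is a function satisfying the hypothesis of [1]:

(A₁) $\phi:\mathbb R\to\mathbb R$ is $C^1$ and strictly increasing, $\phi(0)=0$, and $\phi(\alpha)\ge\alpha$ for $\alpha\ge0$.

We also use the sign condition

(S) $\alpha(\phi'(\alpha)-1)\ge0$ for all $\alpha\in\mathbb R$.

It forces $\phi'(0)=1$, and for convex kernels it is equivalent to $\phi'(0)=1$. Put

$$U(t,\lambda)=\max\{0,\lambda+\phi(t)\}\,\phi'(t).$$

**Algorithm 2.1** (multiplier algorithm with free penalty parameters).

*Step 1* (start). Choose $y^0=(\lambda^0,\mu^0)\in Y$ and $c_{\min}>0$. Set $k=0$.

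*Step 2* (penalty parameter). Choose $c_k\ge c_{\min}$.

*Step 3* (subproblem). Find $x^k\in\Omega$ with $-\nabla_xL(x^k,\lambda^k,\mu^k,c_k)\in\mathcal N_\Omega(x^k)$, where $\mathcal N_\Omega$ is the normal cone.

*Step 4* (multipliers). Set

$$\lambda_i^{k+1}=U(c_kg_i(x^k),\lambda_i^k),\qquad\mu_j^{k+1}=\mu_j^k+c_kh_j(x^k).\tag{2.2}$$

Increase $k$ by one and return to Step 2.

A *run* is an infinite sequence generated in this way on a convex program. Runs always exist when $\Omega$ is compact. Write

$$u^k=u(x^k),\qquad D_k=\langle u^k,y^{k+1}-y^k\rangle,\qquad r_k=\max_{i,j}\{0,g_i(x^k),|h_j(x^k)|\}.$$

The perturbation function and the asymptotic optimal value are

$$v(\alpha)=\inf\{f(x):x\in\Omega,\ g_i(x)\le\alpha,\ |h_j(x)|\le\alpha\ \text{ for all }i,j\},\qquad\bar v=\lim_{\alpha\downarrow0}v(\alpha).$$

Since $d(y)\le v(\alpha)+\alpha\|y\|_1$, we have $d\le\bar v\le v(0)<\infty$ on $Y$. If $\Omega$ is compact, then $\bar v=v(0)$. A *dual solution* is a point $y\in Y$ with $d(y)=\bar v>-\infty$.

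Under (S), we have $\phi'\ge1$ on $[0,\infty)$ and $0\le\phi'\le1$ on $(-\infty,0]$. Hence, for $\lambda,t,\beta\ge0$,

$$U(t,\lambda)-\lambda=\lambda(\phi'(t)-1)+\phi(t)\phi'(t)\ge t,\tag{2.3}$$

$$0\le\lambda-U(-\beta,\lambda)\le\lambda(1-\phi'(-\beta))+\beta,\tag{2.4}$$

$$\lambda-U(-\beta,\lambda)\ge U(-\beta,\lambda)(1-\phi'(-\beta))+|\phi(-\beta)|\quad\text{if }\lambda+\phi(-\beta)>0.\tag{2.5}$$

There is also $\kappa\in(0,1]$ such that $|\phi(-\beta)|\ge\kappa\min\{\beta,1\}$ for $\beta\ge0$ and $\phi(t)\phi'(t)\le t/\kappa$ for $0\le t\le1$. The letter $C$ denotes positive constants that may change from line to line.

**Lemma 2.2.** *Under (S), every run satisfies*

$$d(y^{k+1})=f(x^k)+\langle y^{k+1},u^k\rangle,\qquad d(z)\le d(y^{k+1})+\langle u^k,z-y^{k+1}\rangle\quad(z\in Y).\tag{2.6}$$

*Each of the $m+l$ terms of $D_k$ is nonnegative. Moreover, $d(y^k)$ is nondecreasing, $\sum_kD_k<\infty$, $r_k\to0$, and $\liminf_kf(x^k)\ge\bar v$.*

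*Proof.* By (2.2), the gradient in Step 3 is the gradient at $x^k$ of the convex function $f+\langle y^{k+1},u(\cdot)\rangle$. Step 3 therefore holds exactly when $x^k$ minimizes this function over $\Omega$. This gives (2.6).

The terms of $D_k$ are nonnegative by (2.2)–(2.4), and $D_k\ge c_kr_k^2$. Taking $z=y^k$ in (2.6) gives $d(y^{k+1})\ge d(y^k)+D_k$. Since $d(y^1)$ is finite and $d\le\bar v$, the series $\sum_kD_k$ converges. Thus $r_k\to0$, and the last claim follows from $f(x^k)\ge v(r_k)$. □

By (2.6), it remains to control $-\langle y^{k+1},u^k\rangle$ when the multipliers are unbounded. Any one of the following conditions will do.

(C₁) The sequence $\{c_k\}$ is bounded, and for some $K\ge1$,

$$\phi'(\alpha)-1\le K\big(1-\phi'(-\beta)+\beta^2\big)\quad\text{whenever }0<K\alpha\le\beta\le1.\tag{2.7}$$

(C₂) For some $K\ge1$, we have $\phi'(\alpha)\le1+K\alpha$ on $[0,1]$ and $1-\phi'(-\beta)\ge\min\{\beta,1\}/K$ for all $\beta>0$.

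(C₃) The kernel is convex and $\phi(\alpha)=\alpha$ for $\alpha\ge0$.

Let $T_k=c_0+\dots+c_k$. Call a set $A$ of indices *thin* if $\sum_{k\in A}c_k/T_k<\infty$. Since $T_k\to\infty$, the full series diverges, so a thin set has infinite complement. For bounded $\{c_k\}$, a thin set has density zero.

**Lemma 2.3.** *Assume (S) and one of (C₁)–(C₃). For every run, every $\delta>0$, and every $i\in\{1,\dots,m+l\}$, the set $A=\{k:-y_i^{k+1}u_i^k>\delta\}$ is thin. If $\{y^k\}$ is bounded, then (S) alone implies that $A$ is finite.*

*Proof.* We drop the index $i$. For an inequality constraint and $k\in A$, we have $u^k<0<\lambda^{k+1}$. With $\beta_k=c_k|u^k|$, inequality (2.5) gives

$$D_k\ge\delta(1-\phi'(-\beta_k))+|u^k|\,|\phi(-\beta_k)|.\tag{2.8}$$

For an equality constraint, $D_k\ge c_k(u^k)^2$. If $\{y^k\}$ is bounded, then $|u^k|$, and hence $D_k$, is bounded away from zero on $A$. Thus $A$ is finite.

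In general it suffices to prove

$$D_k\ge\frac{c_k}{CT_k}\quad\text{for all large }k\in A.\tag{2.9}$$

For an equality constraint, the Cauchy–Schwarz inequality gives

$$|\mu^{k+1}|\le|\mu^0|+\Big(T_k\sum_jD_j\Big)^{1/2}\le C\sqrt{T_k}.$$

Then $(u^k)^2\ge1/(CT_k)$ on $A$, and (2.9) follows. For an inequality constraint, put $M_k=\max\{1,\lambda^0,\dots,\lambda^{k+1}\}$ and $t_j=c_ju^j$.

*Case 1: (C₁) holds.* We may assume that $\delta'=c_{\min}\delta\le1$. Define

$$\omega_k=\min\{1-\phi'(-\beta)+\beta^2:\delta'/M_k\le\beta\le1\}\ge(\delta'/M_k)^2.$$

For $k\in A$ we have $\beta_k\ge\delta'/M_k$. Since $c_kD_k\to0$, (2.8) gives $\beta_k\le1$ for large $k\in A$, and then $D_k\ge\omega_k/C$.

Now let $j\le k$. If $t_j\ge\delta'/(KM_k)$, then $\lambda^{j+1}-\lambda^j\le c_jD_j/t_j\le CM_kD_j$. If $0<t_j<\delta'/(KM_k)$, then (2.3) and (2.7) give

$$\lambda^{j+1}-\lambda^j\le KM_k\omega_k+t_j/\kappa\le CM_k\omega_k.$$

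The other steps do not increase $\lambda$. Therefore

$$M_k\le M_{k_0}+CM_k\sum_{j>k_0}D_j+CkM_k\omega_k\qquad(k>k_0),$$

with $C$ independent of $k_0$. Fix $k_0$ so that the middle term is at most $M_k/4$. If $M_k\to\infty$, it follows that $k\omega_k\ge1/C$ for large $k$. This is also true when $M_k$ is bounded. Hence $D_k\ge1/(Ck)$ for large $k\in A$, which is (2.9).

*Case 2: (C₂) holds.* Suppose that $M_k\ge T_k$, and let $j\le k$. If $u^j\ge1/M_k$, then $\lambda^{j+1}-\lambda^j\le M_kD_j$. If $0<u^j<1/M_k$, then $t_j\le c_j/M_k\le1$, so

$$\lambda^{j+1}-\lambda^j\le(KM_k+1/\kappa)t_j\le Cc_j.$$

For a suitable fixed $k_0$, summation gives $M_k\le M_{k_0}+M_k/2+CT_k$. Thus $M_k\le CT_k$ for all large $k$. On $A$ we get $\beta_k\ge c_k/(CT_k)$, and the first term of (2.8) gives (2.9).

*Case 3: (C₃) holds.* The positive increments of $\lambda$ equal $c_ju^j$. As for equality constraints, $(u^k)^2\ge1/(CT_k)$ on $A$. Convexity gives $|\phi(-\beta)|\ge\beta\phi'(-\beta)$. By (2.8), $D_k\ge c_k(u^k)^2/2$ if $\phi'(-\beta_k)\ge1/2$, and $D_k\ge\delta/2$ otherwise. Both bounds imply (2.9). □

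**Theorem 2.4.** *Assume (S) and one of (C₁)–(C₃). Every run on a convex program satisfies*

$$r_k\to0,\qquad d(y^k)\to\bar v,\qquad\liminf_{k\to\infty}f(x^k)=\bar v.\tag{2.10}$$

*For each $\varepsilon>0$, the set $\{k:|f(x^k)-\bar v|>\varepsilon\}$ is thin. If $\{y^k\}$ is bounded, then (S) alone gives (2.10) and $f(x^k)\to\bar v$.*

*Proof.* By (2.6) and Lemma 2.3,

$$f(x^k)\le d(y^{k+1})+(m+l)\delta\le\bar v+(m+l)\delta$$

outside a thin set, and outside a finite set if $\{y^k\}$ is bounded. Since $\delta>0$ is arbitrary, all claims follow from Lemma 2.2. □

In the setting of this theorem, $\liminf_kf(x^k)=v(0)$ if and only if $v$ is continuous from the right at zero. This is a counterpart of [1, Theorem 2.5] for convex programs that allows bounded penalties.

More can be said when $\phi$ is smooth at the origin.

**Theorem 2.5.** *Assume (S) and $\phi'(\alpha)=1+\sigma\alpha+O(\alpha^2)$ as $\alpha\to0$. Consider a run on a convex program with bounded $\{c_k\}$.*

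*(i) The sequence $\{y^k\}$ converges if and only if a dual solution exists. In that case the limit is a dual solution, $f(x^k)\to\bar v$, and $\bar v-d(y^k)=o(1/k)$.*

*(ii) If $\sigma>0$ and $l=0$, there are $C$ and $k_1$ such that*

$$d(z)-d(y^k)\le\frac{C(2+\|z\|)\log(2+\|z\|)}k\qquad(z\in Y,\ k\ge k_1).\tag{2.11}$$

*Proof.* Condition (S) gives $\sigma\ge0$. The expansion of $\phi'$ implies (2.7), so Theorem 2.4 applies. Put

$$\vartheta(\lambda)=\int_0^\lambda\frac{ds}{1+\sigma s},\qquad B(z,y)=\sum_{i=1}^m\int_{z_i}^{\lambda_i}\frac{s-z_i}{1+\sigma s}\,ds+\frac12\sum_{j=1}^l(\mu_j-z_{m+j})^2.$$

Consider one inequality constraint, and write $t=c_ku_i^k$, $\lambda=\lambda_i^k$, and $\lambda^+=\lambda_i^{k+1}$. Its term in $B$ increases by at most $(\lambda^+-z_i)(\vartheta(\lambda^+)-\vartheta(\lambda))$.

If $\lambda+\phi(t)\le0$, then $\lambda^+=0$ and $\vartheta(\lambda)\le\lambda\le-t$. The increase is then at most $t(\lambda^+-z_i)$.

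Otherwise, (2.3) and (2.5) give $c_kD_k\ge\kappa|t|\min\{|t|,1\}$. For large $k$, the number $t$ is therefore small, $t^2\le CD_k$, and

$$\lambda^+-\lambda=(1+\sigma\lambda)t+O\big((1+\lambda)t^2\big).$$

If $\sigma>0$, this yields $(1+\lambda)t^2\le CD_k$ and $\vartheta(\lambda^+)-\vartheta(\lambda)=t+O(t^2)$. If $\sigma=0$, it yields $\vartheta(\lambda^+)-\vartheta(\lambda)=t+O((1+\lambda)D_k)$.

Each equality term of $B$ increases by at most $c_kh_j(x^k)(\mu_j^{k+1}-z_{m+j})$. Summing and using (2.6), we find $k_0$, independent of $z$, such that

$$B(z,y^{k+1})\le B(z,y^k)-c_k\big(d(z)-d(y^{k+1})\big)+E_k\qquad(k\ge k_0).\tag{2.12}$$

Here $E_k=C(1+\|z\|)D_k$ if $\sigma>0$, and $E_k=C_z(1+B(z,y^k))D_k$ if $\sigma=0$.

Let $z$ be a dual solution. Since $\sum_kD_k<\infty$, (2.12) shows that $B(z,y^k)$ converges and that $\sum_k(\bar v-d(y^k))<\infty$. The terms of this series are nonincreasing, so they are $o(1/k)$. The function $B(z,\cdot)$ is coercive, so $\{y^k\}$ is bounded.

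Any accumulation point $\bar y$ of $\{y^k\}$ is a dual solution, because $d$ is upper semicontinuous. Taking $z=\bar y$ gives $B(\bar y,y^k)\to0$, and hence $y^k\to\bar y$. With Theorem 2.4, this proves both directions of (i).

For (ii), we may assume $d(z)\ge d(y^k)$. Summing (2.12) gives

$$c_{\min}(k-k_0)\big(d(z)-d(y^k)\big)\le B(z,y^{k_0})+C(1+\|z\|),$$

and the right side is at most $C(2+\|z\|)\log(2+\|z\|)$. □

We next ask whether these conditions are needed. Say that *false convergence occurs* if there is a convex program with linear $f,g,h$, compact $\Omega$, and a dual solution, together with a run such that:

- $x^k$ converges to the unique maximizer $\hat x$ of $f$ on the feasible region, and $f(\hat x)=v(0)+1$;
- $d(y^k)\to v(0)-1$;
- if $\phi$ is convex, each $x^k$ is the unique minimizer of $L(\cdot,\lambda^k,\mu^k,c_k)$ over $\Omega$.

We first prescribe the constraint values and then build the program. Let $0=k_0<k_1<\cdots$, and put $u^k=a^\nu\in\mathbb R^{m+l}$ on the *block* $k_\nu\le k<k_{\nu+1}$. Generate $y^k$ by (2.2), with $u^k$ in place of $u(x^k)$, and define $D_k$ as before.

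**Lemma 2.6.** *Assume (S), and suppose that all $\lambda_i^k$ are positive. False convergence occurs, with the given $c_k$ and $y^k$, if the following hold for all $\nu$:*

*(H₁) $a_m^\nu>0$, $\langle a^\nu,y^{k_\nu}\rangle\le-3/2$, and $\sum_kD_k\le1/2$; moreover, $a^\nu\to0$ and $\langle a^\nu,y^{k_\nu}\rangle\to-2$;*

*(H₂) if $a_i^\nu\ne0$, then $a_i^{\nu'}/a_i^\nu\le1$ for all $\nu'>\nu$;*

*(H₃) $\langle a^\nu,y^{k+1}-y^k\rangle\ge D_k$ for every $k$ in block $\nu+1$;*

*(H₄) $\langle a^\nu,y^k\rangle\ge0$ for all $k\ge k_{\nu+2}$.*

*Proof.* Define

$$w_k=-1-\sum_{j\ge k}D_j,\qquad\ell_\nu(y)=w_{k_\nu}+\langle a^\nu,y-y^{k_\nu}\rangle,\qquad f_\nu=\ell_\nu(0).$$

By (H₁), $f_\nu\ge0$ and $f_\nu\to1$. We claim that

$$\ell_\nu(y^k)\ge w_k\ \text{ for all }k,\quad\text{with equality for }k_\nu\le k\le k_{\nu+1}.\tag{2.13}$$

The equality follows from the definitions. A multiplier does not move when its constraint value is zero, and each term of $D_j$ is nonnegative. Hence (H₂) gives $\langle a^\nu,y^{j+1}-y^j\rangle\le D_j$ for $j<k_\nu$. Summation proves (2.13) for $k<k_\nu$. For $k_{\nu+1}<k\le k_{\nu+2}$, sum (H₃). For later $k$, (H₄) gives $\ell_\nu(y^k)\ge f_\nu>w_k$.

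Let $\Omega\subset\mathbb R^{m+l}\times\mathbb R$ be the convex hull of the compact set

$$\{(0,0),(0,1)\}\cup\{(a^\nu,f_\nu):\nu\ge0\}.$$

Let $u(x)$ consist of the first $m+l$ coordinates of $x$, and let $f(x)$ be the last coordinate. Since $a_m^\nu>0$, the feasible region is $\{0\}\times[0,1]$. Thus $v(0)=0=d(0)$, and $0$ is a dual solution.

For $k$ in block $\nu$, put $x^k=(a^\nu,f_\nu)$. By (2.13) and $w_{k+1}<0$, this point minimizes $f+\langle y^{k+1},u(\cdot)\rangle$ over $\Omega$. It therefore satisfies Step 3. Moreover, $x^k\to(0,1)$ and $d(y^{k+1})=w_{k+1}\to-1$.

If $\phi$ is convex, then $L$ is convex in $x$, so $x^k$ is a global minimizer. Here $L$ is the last coordinate plus a sum of convex functions of the other individual coordinates. Each of these functions is strictly convex near the corresponding coordinate of $x^k$, because all $\lambda_i^{k+1}$ are positive. Hence the minimizer is unique. □

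A kernel is of *power type* if, for each choice of sign, one of the following holds as $\alpha\downarrow0$:

- $|\phi'(\pm\alpha)-\phi'(0)|$ lies between two positive multiples of $\alpha^{p_\pm}$, for some $p_\pm\in(0,2)$;
- $|\phi'(\pm\alpha)-\phi'(0)|=O(\alpha^2)$, in which case we put $p_\pm=2$.

The orders have a simple meaning. If a multiplier has size $R$ and its constraint value is $\pm1/R$, then one step with a fixed penalty changes it by a fraction of order $R^{-p_\pm}$. When $p_+<p_-$, large multipliers rise much faster than they fall. The constraints can then take turns violating complementarity, each one while the other multipliers grow.

**Theorem 2.7.** *Fix $c_0$, and let each later $c_k$ be chosen by any rule that depends on the previously computed penalty parameters, multipliers, and constraint values. False convergence occurs, with $l=0$, in each of the following cases.*

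*(i) The kernel is of power type, (S) holds, $p_+<p_-$, and the rule keeps $c_k$ in a fixed interval $[c_{\min},c_{\max}]$.*

*(ii) The kernel is $\phi(\alpha)=\alpha+\max^2\{0,\alpha\}$, and the rule satisfies $c_{\min}\le c_{k+1}\le\Gamma c_k$ for a fixed $\Gamma\ge1$. Here one can take $m=6$.*

*Proof.* Write $p=p_+$ and $q=p_-$, so that $(p,q)=(1,2)$ in case (ii). Choose an integer $N\ge3$ and a number $\gamma$ with

$$\frac pq<\gamma<1-\frac9{4N},$$

and put $m=N+1$. In case (ii), take $N=5$.

Let $J$ be a sufficiently large integer. For $s\ge J$, put

$$R_s=2^{s^2},\qquad\tau_s=2^{-s}/R_{s+1}.$$

Constants and the terms $O(s)$ and $o(1)$ below do not depend on $J$. Note that $2^{O(s)}=R_s^{o(1)}$.

Start from $\lambda^0=(R_J,\dots,R_J)$ and proceed in rounds $s=J,J+1,\dots$, each of which is one block. Let $i(s)\in\{1,\dots,N\}$ be congruent to $s$ modulo $N$. At the start of round $s$, put $b_s=2/\lambda_{i(s)}$. During the round, prescribe

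$$u_{i(s)}=-b_s,\qquad u_{i(s-1)}=0,\qquad u_i=\tau_s\ \text{ for all other }i.$$

Call the latter indices *growing*; they always include $m$. The round ends as soon as $\lambda_m\ge R_{s+1}$, which happens after finitely many steps by (2.3).

Let $\Delta$ denote the increment in one step. We prove by induction that round $s$ starts with

$$R_s\le\lambda_m\le2^{s/4}R_s,\qquad R_s^\gamma\le\lambda_i\le\lambda_m\ \text{ for all }i,\tag{2.14}$$

and that each of its steps, with $t=c_k\tau_s$, satisfies

$$\lambda_m+\Delta\lambda_m\le2^{s/4}\lambda_m,\qquad b_s|\Delta\lambda_{i(s)}|\le\tau_s\Delta\lambda_m,\qquad\frac{\phi(t)}{R_s^\gamma}\le16^{-s}\frac{\Delta\lambda_m}{\lambda_m}.\tag{2.15}$$

Clearly (2.14) holds for $s=J$. We first derive (2.15) from (2.14).

*Case 1: hypothesis (i).* Here $t$ is small, which gives the first inequality. By (2.3), both $\Delta\lambda_m/\lambda_m$ and $\tau_s\Delta\lambda_m$ are at least $R_s^{-p+o(1)}$. On the other hand, (2.4) and (2.14) give

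$$b_s|\Delta\lambda_{i(s)}|\le C(b_s^q+b_s^2)\le CR_s^{-\gamma q},\qquad\phi(t)R_s^{-\gamma}\le CR_s^{-1-\gamma}.$$

The other two inequalities follow from $1+\gamma>\gamma q>p$.

*Case 2: hypothesis (ii).* We include in the induction the claim that $t\le2^{s/8}$ throughout round $s$. At the first step of the round, $t\le1$. This is clear for $s=J$, and for $s>J$ it follows from $t\le\Gamma2^{(s-1)/8}\tau_s/\tau_{s-1}$.

Suppose that $t>2^{s/8}$ at some step. Going backward, $t$ decreases by at most a factor $\Gamma$ per step, and $\Gamma^{-40}2^{s/8}\ge2^{s/16}>1$. The preceding $40$ steps therefore belong to the same round, and each multiplies $\lambda_m$ by at least $2^{s/16}$. Since $2^{5s/2}>R_{s+1}/R_s$, the round would already have ended. This proves the claim.

Now $\lambda_m+\Delta\lambda_m=(\lambda_m+t+t^2)(1+2t)$, which gives the first and third inequalities in (2.15). Since $2\gamma>1$, the second follows from

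$$b_s|\Delta\lambda_{i(s)}|\le c_kb_s^2\le4c_kR_s^{-2\gamma}\le2c_k\tau_s^2R_s\le\tau_s\Delta\lambda_m.$$

The rest of the proof is common to both cases. The round ends with $\lambda_m\le2^{s/4}R_{s+1}$, so

$$\sum_{\text{round }s}\tau_s\Delta\lambda_m\le2^{-3s/4},\qquad\sum_{\text{round }s}\frac{\Delta\lambda_m}{\lambda_m}\le8^s.\tag{2.16}$$

By (2.15), $\lambda_{i(s)}$ loses at most half its value during the round.

For a growing index, one step replaces $\lambda_i/\lambda_m$ by $(\lambda_i+\phi(t))/(\lambda_m+\phi(t))$. The ratio does not decrease and remains at most $1$. For the two other indices, the whole round multiplies the ratio by a factor between $2^{-9s/4-2}$ and $1$. Each index $i\le N$ fails to grow in two of every $N$ rounds. Thus, at the start of round $s+1$,

$$\lambda_i/\lambda_m\ge2^{-9s^2/(4N)-O(s)}.$$

By the choice of $\gamma$, this gives (2.14) for $s+1$ and completes the induction.

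One step multiplies any ratio $\lambda_i/\lambda_m$ by at most $1+\phi(t)R_s^{-\gamma}$. By (2.15) and (2.16), the product of all these factors is at most $\exp(\sum_{s\ge J}2^{-s})\le2$. Hence

$$\lambda_i^{k'}/\lambda_m^{k'}\le2\lambda_i^k/\lambda_m^k\qquad(k'\ge k).\tag{2.17}$$

We now check the hypotheses of Lemma 2.6.

*(H₁).* Growing indices satisfy $\Delta\lambda_i\le\Delta\lambda_m$. With (2.15), this gives $D_k\le m\tau_s\Delta\lambda_m$ in round $s$. Thus $\sum_kD_k\le1/2$ by (2.16). At the start of the round, $\langle u,\lambda\rangle=-2+O(2^{-s})$. Also $\tau_s\to0$ and $b_s\to0$.

*(H₂).* The numbers $\tau_s$ decrease. The multiplier $\lambda_{i(s)}$ at most halves in round $s$. In round $s+2$ it grows by at least the same factor as $\lambda_m$, and that factor exceeds $2$. Hence $b_{s+N}\le b_s$.

*(H₃).* In round $s+1$, the multiplier $\lambda_{i(s)}$ is constant and only $\lambda_{i(s+1)}$ decreases. Since $\tau_s\le b_{s+1}$, (2.15) shows that the vector $a$ prescribed in round $s$ satisfies

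$$\langle a,\Delta\lambda\rangle\ge\tau_s\Delta\lambda_m-b_{s+1}|\Delta\lambda_{i(s+1)}|\ge(\tau_s-\tau_{s+1})\Delta\lambda_m\ge m\tau_{s+1}\Delta\lambda_m\ge D_k.$$

*(H₄).* Round $s+2$ starts with $\lambda_{i(s)}\le2/b_s$ and $\lambda_m\ge R_{s+2}$. From then on, (2.17) gives

$$b_s\lambda_{i(s)}\le4\lambda_m/R_{s+2}\le\tau_s\lambda_m.\tag{2.18}$$

Lemma 2.6 now applies. □

When $p_+\ge p_-$, a similar effect can be produced by alternating small and large penalty parameters. The inequality multipliers then grow in one regime and the equality multipliers in the other.

**Theorem 2.8.** *Let $\phi$ be a kernel of power type satisfying (S) and $p_+\ge p_-$. Suppose that either*

*(i) $p_+<1$, or*

*(ii) $p_->1$ and $\phi'(\alpha_1)>1$ for some $\alpha_1>0$.*

*Then false convergence occurs, with $l=2$, for some sequence $c_k\ge1$.*

*Proof.* Write $p=p_+$ and $q=p_-$. Then $|\phi'(\alpha)-1|\le C|\alpha|^q$ near zero. Choose $\xi',\xi$ and $\gamma<1$ such that

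$$p<2\xi'<2\xi<\gamma\ \text{ in case (i)},\qquad1<2\xi'<2\xi<\gamma q\ \text{ in case (ii)}.$$

Take $N$ with $\gamma<1-9/(4N)$, and keep the notation $m,J,R_s,\tau_s,i(s),b_s$ of the preceding proof. Put

$$S_s=R_s^\xi,\qquad S_s'=R_s^{\xi'},\qquad\theta_s=2^{-(\xi-\xi')s},\qquad\rho_s=\theta_s/S_s.$$

Start from $\lambda^0=(R_J,\dots,R_J)$ and $\mu^0=(S_J,S_J')$. Each round now consists of two blocks. We show inductively that round $s$ starts with (2.14) and $\mu=(S_s,S_s')$.

*First block.* Prescribe the value $0$ for the inequality constraints $i(s-1)$ and $i(s)$, and $\tau_s$ for the others. Prescribe $(\rho_s,-2/S_s')$ for the equality constraints. Use $c_k=1$ in case (i) and $c_k=\alpha_1/\tau_s$ in case (ii). Stop as soon as $\lambda_m\ge R_{s+1}$.

Each step multiplies $\lambda_m$ by at most a constant. The quotient $\Delta\lambda_m/\lambda_m$ is at least $c_kR_s^{-p+o(1)}$ in case (i). In case (ii) it is at least $\phi'(\alpha_1)-1=c_kR_s^{-1+o(1)}$. Hence the third inequality of (2.15) and both bounds in (2.16) hold for this block. By the choice of $\xi'$,

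$$c_k\big(\rho_s^2+4/S_s'^2\big)\le\tau_s\Delta\lambda_m,\qquad\text{and so}\qquad D_k\le m\tau_s\Delta\lambda_m.\tag{2.19}$$

Summation shows that the $c_k$ of this block add up to at most $S_s'^2/4$. The block therefore ends with $S_s\le\mu_1\le2S_s$ and $S_s'/2\le\mu_2\le S_s'$.

*Second block.* With these values of $\mu$, put

$$W=\frac{S_{s+1}-\mu_1}{\rho_{s+1}}=R_s^{2\xi+o(1)},\qquad\rho_s'=\frac{S_{s+1}'-\mu_2}W.$$

Prescribe $\tau_s$ for inequality constraint $m$, $-b_s$ for constraint $i(s)$, and $0$ for the other inequality constraints. Prescribe $(\rho_{s+1},\rho_s')$ for the equality constraints. In case (i), take one step with $c_k=W$. In case (ii), take $\lfloor W\rfloor$ steps with $c_k=W/\lfloor W\rfloor\in[1,2]$. The block ends with $\mu=(S_{s+1},S_{s+1}')$, and

$$\frac{\Delta\mu_2}{\Delta\mu_1}=\frac{\rho_s'}{\rho_{s+1}}=(1+o(1))\frac{S_{s+1}'}{S_{s+1}}\le2\theta_s^2\frac{S_s'}{S_s}\le1.\tag{2.20}$$

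In both cases $c_kR_s^{-\gamma}$ is small. By (2.3), (2.4), and the choice of $\xi$, there is a fixed $\chi>0$ with

$$b_s|\Delta\lambda_{i(s)}|+\frac{\Delta\lambda_m}{\lambda_m}\le C\big((c_kR_s^{-\gamma})^q+c_kR_s^{-2\gamma}\big)\le R_s^{-\chi}\frac{c_k}W.$$

Thus $\lambda_m$ at most doubles and $\lambda_{i(s)}$ at most halves in this block. Also $\tau_s\lambda_m\le1$ and $\rho_{s+1}\Delta\mu_1\ge\theta_{s+1}c_k/(2W)$. Together with (2.20), these bounds give

$$D_k\le3\rho_{s+1}\Delta\mu_1.\tag{2.21}$$

The second block increases no ratio $\lambda_i/\lambda_m$ and divides each by at most $4$. Over all rounds up to $s$, this costs only a factor $2^{O(s)}$. The proofs of (2.14) and (2.17) therefore remain valid, and the induction is complete. All multipliers stay positive. It remains to check the hypotheses of Lemma 2.6.

*(H₁).* By (2.16), (2.19), and (2.21), round $s$ contributes at most $m2^{-3s/4}+3\theta_{s+1}$ to $\sum_kD_k$. The prescribed vectors tend to zero, and each block starts with $\langle u,y\rangle=-2+o(1)$.

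*(H₂).* The sequences $\tau_s$, $\rho_s$, $\rho_s'$, and $2/S_s'$ decrease, and $b_{s+N}\le b_s$ as before.

*(H₃).* Let $a$ and $a'$ be the two vectors prescribed in round $s$. In its second block, (2.20) and (2.21) give

$$\langle a,\Delta y\rangle\ge(1-4\theta_s)\rho_s\Delta\mu_1\ge3\rho_{s+1}\Delta\mu_1\ge D_k.$$

In the first block of round $s+1$, the multiplier $\lambda_{i(s)}$ is constant. Since $\rho_s'\le2/S_{s+1}'$, (2.19) gives

$$\langle a',\Delta y\rangle\ge\tau_s\Delta\lambda_m-\rho_s'|\Delta\mu_2|\ge(\tau_s-\tau_{s+1})\Delta\lambda_m\ge D_k.$$

*(H₄).* The ratio $\mu_2/\mu_1$ decreases in first blocks. In second blocks it stays between its initial and final values. From the start of round $s+1$ on, it is therefore at most $S_{s+1}'/S_{s+1}\le\theta_s^2S_s'/S_s$. Thus $2\mu_2/S_s'\le\rho_s\mu_1$, and $\langle a,y\rangle\ge0$. From the start of the second block of round $s+1$ on, (2.18) holds as before, and $\langle a',y\rangle\ge0$. □

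We can now state the two characterizations.

**Theorem 2.9.** *For a kernel of power type, convex or not, the following are equivalent.*

*(a) On every convex program, every run with bounded $\{c_k\}$ satisfies (2.10).*

*(b) On every convex program with compact $\Omega$ and a dual solution, every run with $c_k\equiv1$ has an optimal accumulation point.*

*(c) Condition (S) holds and $p_+\ge p_-$.*

*Proof.* (c) ⇒ (a). For $0<\alpha\le\beta\le1$,

$$\phi'(\alpha)-1\le C\alpha^{p_+}\le C\beta^{p_-}\le C\big(1-\phi'(-\beta)+\beta^2\big).$$

Thus (C₁) holds, and Theorem 2.4 applies.

(a) ⇒ (b). Take a convergent subsequence of $\{x^k\}$ along which $f(x^k)\to\bar v=v(0)$. Its limit is feasible, and hence optimal.

(b) ⇒ (c). Suppose that $\alpha(\phi'(\alpha)-1)<0$ for some $\alpha$, and put

$$\lambda=\frac{\phi(\alpha)\phi'(\alpha)}{1-\phi'(\alpha)}\ge0.$$

Then $\lambda+\phi(\alpha)>0$ and $U(\alpha,\lambda)=\lambda$. Minimize $f(x)=(x-\alpha)^2-\lambda x$ subject to $x\le0$ on $\Omega=[-|\alpha|-1,|\alpha|+1]$. Slater's condition provides a dual solution, and $x^k\equiv\alpha$, $\lambda^k\equiv\lambda$ is a run with $c_k\equiv1$.

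If $\alpha>0$, this point is infeasible. If $\alpha<0$, it is strictly feasible and $f'(\alpha)=-\lambda<0$, so it is not optimal. Hence (b) implies (S). Theorem 2.7(i) then gives $p_+\ge p_-$. □

**Theorem 2.10.** *For a convex kernel of power type, the following are equivalent.*

*(a) On every convex program, every run satisfies (2.10), whether or not $\{c_k\}$ is bounded.*

*(b) We have $\phi'(0)=1$, and either $p_+\ge1\ge p_-$ or $\phi(\alpha)=\alpha$ for all $\alpha\ge0$.*

*Proof.* (b) ⇒ (a). Condition (S) holds. If $p_+\ge1\ge p_-$, then (C₂) holds, its second inequality extending to all $\beta$ because $\phi'$ is nondecreasing. The other alternative is (C₃). Apply Theorem 2.4.

(a) ⇒ (b). Theorem 2.9 gives (S) and $p_+\ge p_-$. If (b) fails, then $\phi'(\alpha_1)>1$ for some $\alpha_1>0$, and either $p_+<1$ or $p_->1$. Theorem 2.8 then contradicts (a). □

## 3. Reports on Particular Kernels

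Table 1 records whether (2.10) holds for all runs on all convex programs. Its first three kernels were tested numerically in [1]. The last row follows from (C₂), and the others from Theorems 2.9 and 2.10.

**Table 1:** Validity of (2.10) on all convex programs.

| $\phi(\alpha)$ | $(p_+,p_-)$ | Bounded $c_k\ge c_{\min}$ | All $c_k\ge c_{\min}$ |
|---|---|---|---|
| $\alpha$ | $(2,2)$ | yes | yes |
| $e^\alpha-1$ | $(1,1)$ | yes | yes |
| $\alpha+\max^2\{0,\alpha\}$ | $(1,2)$ | no | no |
| $\alpha+\max^\eta\{0,\alpha\}$, $1<\eta<3$ | $(\eta-1,2)$ | no | no |
| $\alpha+\max^\eta\{0,\alpha\}$, $\eta\ge3$ | $(2,2)$ | yes | no |
| $\int_0^\alpha e^{t^3}dt$ (analytic, convex) | $(2,2)$ | yes | no |
| $\int_0^\alpha e^{t(2+\cos t)}dt$ (nonconvex) | $(1,1)$ | yes | yes |

*Example 3.1.* The fourth function tested in [1] equals $\alpha+\alpha^3$ for $\alpha\ge0$ and $-\alpha^2$ for $\alpha<0$. It is not differentiable at zero, so it falls outside (A₁). It also satisfies $U(-1,2)=2$. As in the proof of Theorem 2.9, Algorithm 2.1 can therefore remain at a strictly feasible nonoptimal point.

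*Example 3.2.* A nonlinear kernel can improve the order of convergence. Consider

$$\min\ x\quad\text{s.t.}\quad x^2\le0,\tag{3.1}$$

with $\Omega=\mathbb R$ and bounded $\{c_k\}$. Here $d(\lambda)=-1/(4\lambda)$ and $\bar v=0$, and no dual solution exists.

For $\phi(\alpha)=\alpha$, the update is $\lambda^{k+1}=\lambda^k+c_k/(4(\lambda^{k+1})^2)$. Hence $(\lambda^{k+1})^3-(\lambda^k)^3\le3c_k/4$, and the dual error is at least $k^{-1/3}/C$.

For $e^\alpha-1$, and for the nonconvex kernel in Table 1, take $z=(k/\log k)^{1/2}$ in (2.11). The dual error is then $O((\log k/k)^{1/2})$.

## 4. Conclusions

For kernels of power type, the generalized quadratic multiplier algorithm satisfies (2.10) on all convex programs, with penalties bounded away from zero and infinity, exactly when (S) holds and $p_+\ge p_-$. For convex kernels of power type, we also determined when the upper bound on the penalties can be dropped. A convex kernel that violates these conditions can lead to a nonoptimal limit even though a multiplier exists and every subproblem is solved exactly.

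The sufficient conditions of Theorem 2.4 do not require power-type behavior, but we do not claim that they are necessary for general $C^1$ kernels. We also leave open when the thin exceptional set in that theorem can be removed.
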